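\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tor}[1]{|#1|_{\mathbb T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Price of $\tau$-Mixing Is Depth:\\ Sharp Sample Complexity of Deep Q-Learning from Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halgryn, Langer, Meylahn and Hahn bounded the error of Deep Q-Networks (DQN) on exponentially $\tau$-mixing replay data by a rate in which the intrinsic dimension is doubled. We show that the true cost of this dependence is a factor of network depth. For Bellman-complete classes of ReLU networks of width $N$ and depth $L$, and accuracies $\varepsilon$ that are not exponentially small in $L$, the minimax sample complexity is of order $t_\tau N^2L^3\log^2N/\varepsilon^2$, where $t_\tau$ is the mixing time. For independent data it is $N^2L^2\log N/\varepsilon^2$. The lower bound holds along one trajectory of a Bernoulli autoregression and, up to logarithms, of every stable invertible linear system with finitely valued noise. As a consequence, exponential $\tau$-mixing can change the minimax exponent of a fixed function class on which exponential $\beta$-mixing costs nothing. For smooth Bellman backups we determine the worst-case error of DQN up to logarithms. Networks of logarithmic depth attain the i.i.d.\ rate, networks of fixed width multiply the dimension by $3/2$, and uniform replay from a buffer $L$ times longer than the minibatch removes this loss.
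\end{abstract}

\section{Introduction}

The DQN algorithm \citep{mnih} learns an action-value function by repeatedly fitting a neural network to transitions drawn from a replay buffer. Each fit is a least-squares regression. When the transitions are independent and the Bellman backups have smoothness $s^*$ and intrinsic dimension $d^*$, this view leads to the rate $n^{-s^*/(2s^*+d^*)}$ in the sample size $n$ \citep{fan}.

A buffer filled by one agent is not an independent sample. Halgryn et al.\ \citep{halgryn} proposed to model it as exponentially $\tau$-mixing, so that the conditional law of a future observation converges geometrically in Wasserstein distance. This covers contracting systems with discrete randomness, which never mix in total variation. For fully connected networks of flexible width and depth they derived the rate $n^{-s^*/(2s^*+2d^*)}$, and they attributed the doubled dimension to dependence. They gave no lower bound, which leaves their main question open:

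\begin{center}
\textbf{What does $\tau$-mixing really cost in deep Q-learning?}
\end{center}

We answer it with matching upper and lower bounds. A $\tau$-mixing process forgets the coarse position of its state quickly, but it can keep information about the last $k$ steps at spatial scale $e^{-k}$. A network of depth $L$ and width $N$ resolves scales down to $N^{-L}$. To such a network the process has a memory of about $L\log N$ steps, and we show that the sample size is divided by exactly this amount. Our contributions are as follows.

\begin{itemize}
\item We determine the minimax sample complexity of Q-learning with deep ReLU networks under exponential $\tau$-mixing, up to constants, jointly in width, depth, accuracy and mixing time. DQN attains it (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item We show that the extra factor of depth is forced by \emph{every} stable invertible linear system with finitely valued noise. The system is fixed and known to the learner, and it is not adapted to the architecture (Theorem~\ref{thm:lower}).
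\item We find the minimax rate on the approximation classes of deep networks. For rough classes, its exponent is strictly smaller than for independent data with the same marginal law (Theorem~\ref{thm:exponent}).
\item Under the smoothness assumption of \citep{halgryn}, we replace the dimension $2d^*$ by a sharp value between $d^*$ and $3d^*/2$ that depends on the shape of the network. We also quantify the gain of uniform replay over contiguous block sampling (Theorem~\ref{thm:smooth}).
\end{itemize}

\paragraph{Related Work.}
The reduction of fitted Q-iteration to regression goes back to \citep{munos}, with $\beta$-mixing trajectories treated in \citep{antos} and ReLU networks in \citep{fan}. The closest work is \citep{halgryn}. Its factor $2$ comes from a risk bound that is quadratic in the metric entropy. Its proof also absorbs the Lipschitz constant of the networks into the constants, and this is the quantity that turns out to govern the cost of dependence.

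Deep regression attains i.i.d.\ rates up to logarithms under several geometric mixing conditions; see \citep{kengne} and the references there. Bernstein inequalities for Lipschitz observables of weakly dependent processes, with a logarithmic loss in sample size, appear in \citep{hang,blanchard}. Under mixing in total variation, the effect of dependence can be of lower order \citep{ziemanntu,ziemann,deb}, while least squares with Markovian data can lose a factor of the mixing time \citep{nagaraj}. We know of no earlier lower bound in which a fixed, geometrically $\tau$-mixing process costs a factor that grows with the depth, or changes a minimax exponent.

Our upper bounds use standard ideas: blocking \citep{yu}, and the separation of martingale noise from a one-sided comparison of norms \citep{ziemanntu}. The lower bounds are the main novelty. They start from the non-mixing autoregression of \citep{andrews}. They also use iterated tent maps \citep{telgarsky}, bit extraction \citep{bartlett,ou}, Dirichlet's pigeonhole argument, and the sliding-window minimum known from document fingerprinting \citep{winnowing}.

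\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$, let $\wedge$ and $\vee$ denote minimum and maximum, and let $x_+=x\vee0$ and $\tor{x}=\dist(x,\mathbb Z)$. Vectors carry the maximum norm and matrices the induced norm. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, may change from line to line. They may depend on $d,|\mc A|,\gamma,C_\tau$, and on a linear system or smoothness class once it has been fixed. They never depend on $N,L,n,M$, and they depend on $t_\tau$ only where stated.

\section{Theoretical framework}

\subsection{Markov decision processes, networks, and DQN}

The state space $\mc S\subseteq[0,1]^d$ is compact and the action space $\mc A$ is finite. We equip $\mc X=\mc S\times\mc A$ with the metric $\|s-s'\|+\mathbf 1\{a\ne a'\}$. Rewards lie in $[-1,1]$ and have mean $r$, the transition kernel is $P$, and the discount factor is $\gamma\in(0,1)$. Put $Q_{\max}=1/(1-\gamma)$. The optimal action-value function $Q^*$ is the fixed point of
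\[
\mc TQ(x)=r(x)+\gamma\int\max_aQ(s',a)\,P(ds'\mid x).
\]
The error of a policy $\pi$ with action-value function $Q^\pi$ is $\err(\pi)=\|Q^*-Q^\pi\|_{L^1(\mu)}$, for a reference distribution $\mu$ on $\mc X$.

\begin{definition}[Networks]
For $N\ge d\vee2$, let $\mc F(L,N)$ be the class of functions $Q$ on $\mc X$ such that each $Q(\cdot,a)$ is a fully connected ReLU network with at most $L$ hidden layers, at most $N$ neurons per layer, weights and biases in $[-N,N]$, and output clipped to $[-Q_{\max},Q_{\max}]$.
\end{definition}

Each weight matrix has norm at most $N^2$, so these functions are $CN^{2L+2}$-Lipschitz. They depend on $O(N^2L)$ parameters in an $N^{CL}$-Lipschitz way. Rounding the parameters gives the usual bound on sup-norm covering numbers,
\begin{equation}\label{eq:entropy}
\log\mc N_\delta(\mc F(L,N))\lesssim N^2L\big(L\log N+\log(1/\delta)\big),\qquad 0<\delta\le1 .
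\end{equation}

The replay buffer holds $M\ge2$ transitions $(X_t,R_t,S'_t)$, where $X_t=(S_t,A_t)$. Write $Y_t^Q=R_t+\gamma\max_aQ(S_t',a)$. As in \citep{fan,halgryn}, DQN is idealized by exact minimization. Given a compact class $\mc H$ of functions bounded by $Q_{\max}$ and some $Q_0\in\mc H$, iteration $j\in[K]$ draws a minibatch of $n\le M$ indices $I_1,\dots,I_n$, independently of the buffer, and computes
\[
Q_j\in\arg\min_{f\in\mc H}\sum_{i=1}^n\big(f(X_{I_i})-Y_{I_i}^{Q_{j-1}}\big)^2 .
\]
All iterations reuse the same buffer. A \emph{run} is any measurable choice of minimizers. The output $\pi_K$ is greedy for $Q_K$, with ties between actions broken in a fixed order. We consider two samplers.
\begin{enumerate}
\item[(U)] Uniform sampling with replacement. Here we set $M_*=M$.
\item[(C)] Any $n$ distinct indices among at most $2n$ consecutive ones. Here we set $M_*=n$. This includes the contiguous block sampler of \citep{halgryn} and, for $n=M$, the whole buffer.
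\end{enumerate}
The approximation error is $\omega(\mc H)=\sup_{Q\in\mc H}\min_{f\in\mc H}\|f-\mc TQ\|_\infty$. The class is \emph{Bellman complete} if $\mc T\mc H\subseteq\mc H$.

\subsection{Weak dependence}

Let $\mathscr F_t$ be generated by the first $t$ transitions, and be trivial for $t\le0$. Suppose that every $X_t$ has law $\sigma$. The $\tau$-coefficient of \citep{dedecker} is
\[
\tau(k)=\max_t\E\,W_1\big(\mc L(X_t\mid\mathscr F_{t-k}),\sigma\big).
\]
Replacing the Wasserstein distance $W_1$ by total variation defines $\beta(k)$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(B1)] \textbf{Transitions:} given $\mathscr F_{t-1}$ and $X_t$, the reward $R_t$ has mean $r(X_t)$ and $S_t'\sim P(\cdot\mid X_t)$.
\item[(B2)] \textbf{Exponential mixing:} $X_t\sim\sigma$ and $\tau(k)\le C_\tau e^{-k/t_\tau}$ for all $k\geq1$, where $t_\tau\ge2$.
\item[(B3)] \textbf{Concentrability:} $\phi:=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}\kappa(m)<\infty$. Here $\kappa(m)$ is the supremum, over sequences of policies, of the $L^2(\sigma)$ norm of the $\sigma$-density of the state-action law $m$ steps after a start from $\mu$.
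\end{enumerate}
\end{assumption}

Condition (B3) is that of \citep{fan}. In \citep{halgryn} the past consists of state-action pairs only; along a trajectory with a fixed behavior policy this shifts the lag by one. We do not need their assumption that the regression noise is independent of the covariates.

Our lower bounds use the following environments.

\begin{definition}[Systems]\label{def:systems}
The \emph{dyadic system} with rate $p\in(0,1]$ moves from $s\in[0,1]$ to each of $s/2$ and $(s+1)/2$ with probability $p/2$, and otherwise stays at $s$. A \emph{discrete linear system} is a recursion
\[
S_{t+1}=\mathbf BS_t+\zeta_{t+1},
\]
where $\mathbf B$ is invertible with spectral radius less than one and the $\zeta_t$ are i.i.d., nonconstant and finitely valued. Its state space is the support of its stationary law, rescaled into $[0,1]^d$, and we set $p=1$.

In both cases $\lambda$ denotes the stationary law. There are two actions $\pm1$, which affect only the reward. The buffer is one stationary trajectory with uniformly random actions, so that $S_t'=S_{t+1}$ and $\sigma=\lambda\otimes\mathrm{Unif}$.
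\end{definition}

For the dyadic system $\lambda$ is uniform, and $p=1$ gives the Bernoulli autoregression of \citep{andrews}. Driving two copies with the same noise proves (B2) for all these systems. For the dyadic system it gives $\tau(k)\le(1-p/2)^{k-1}$, so we may take $C_\tau=2$ and $t_\tau=2/p$.

For a class $\mc H$, let $\mc H^\circ$ consist of its members with $\max_aQ(s,a)=0$ for all $s$. If $r\in\mc H^\circ$, then $\mc TQ=r=Q^*$ for all $Q\in\mc H^\circ$, so $\mc H^\circ$ is Bellman complete.

\section{Theoretical results}

All proofs are in Appendix~\ref{app}.

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{ass} hold. Let $\mc H\subseteq\mc F(L,N)$ be a closed class of $\Lambda$-Lipschitz functions, $\Lambda\ge1$, and put
\[
H=N^2L(L\log N+\log M),\qquad k=t_\tau\log(\Lambda M).
\]
For either sampler, every run of DQN satisfies
\begin{equation}\label{eq:upper}
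\E\err(\pi_K)\lesssim\phi\Big(\omega(\mc H)+\sqrt{\frac Hn+\frac{kH}{M_*}}\,\Big)+\gamma^K .
\end{equation}
One can always take $k\lesssim t_\tau(L\log N+\log M)$. If $\beta(\cdot)$ obeys the bound in \textup{(B2)}, one can take $k=t_\tau\log M$. For independent transitions one can take $k=1$.
\end{theorem}

Our main result is that no algorithm can avoid the factor $L$ in $k$.

\begin{theorem}[The depth penalty]\label{thm:lower}
Let $N,L\ge C$ and $M\le N^{L/2}$. Define $q$ as follows.
\begin{enumerate}
\item[\textup{(i)}] For the dyadic system with $p=2/t_\tau$, let $q=1\wedge\dfrac{t_\tau N^2L^3\log^2N}{M}$.
\item[\textup{(ii)}] For any discrete linear system and $L\ge C\log^2(MNL)$, let $q=1\wedge\dfrac{N^2L^3}{M\log^2(MNL)}$.
\item[\textup{(iii)}] For $M$ independent stationary transitions of the dyadic system, let $q=1\wedge\dfrac{N^2L^2\log N}{M}$.
\end{enumerate}
In each case there is a reference distribution $\mu$ with $\phi\le3$ such that the following holds. For every algorithm that computes a policy $\hat\pi$ from the buffer, even one that knows $P$, $\sigma$ and $\mu$, there is a deterministic reward $r\in\mc F(L,N)^\circ$ with
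\[
\E\err(\hat\pi)\gtrsim\sqrt q .
\]
For $\mu=\sigma$ the same holds with $q$ in place of $\sqrt q$.
\end{theorem}

\begin{proof}[Proof sketch]
We compute from the current state a window of $w\approx L$ numbers, and arrange that one step of the system shifts this window by one place. The minimum of the window then takes only about $M/w$ distinct values along the trajectory. The remaining layers store a table of about $N^2L^2$ signs, indexed by this minimum, that specify the best action. If $M\ll N^2L^2w$, most entries of the table are never observed.

In the dyadic system the window consists of past states, which iterated tent maps recover up to reflection. In a general linear system the past need not be a function of the present, so we use the future. A pigeonhole argument gives a frequency $\xi$ that is nearly blind to the next $w$ noise terms, meaning that $\xi^\top S_{t+j}\approx\xi^\top\mathbf B^jS_t$ modulo one for $j<w$. An average over frequencies shows that $\xi$ can also be chosen to spread these phases over the circle. A narrow network evaluates all $w$ phases together by packing them into the digits of one real number.
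\end{proof}

\begin{corollary}[Sample complexity under $\tau$-mixing]
Consider two-action problems satisfying Assumption~\ref{ass} with $C_\tau=2$ and $\phi\le3$, together with a known, closed, Bellman-complete class $\mc H\subseteq\mc F(L,N)$. For $N,L\ge C$ and $\varepsilon\le c$, the minimax number of transitions needed for expected error $\varepsilon$ is of order
\[
\frac{t_\tau N^2L^3\log^2N}{\varepsilon^2},\qquad\text{against}\qquad\frac{N^2L^2\log N}{\varepsilon^2}\quad\text{for independent transitions},
\]
provided the first quantity is at most $cN^{L/2}$. DQN on the whole buffer attains both.
\end{corollary}

\begin{proof}
In this range $\log M\le L\log N$. Compare Theorem~\ref{thm:lower} with \eqref{eq:upper} for $n=M$ and $\gamma^K\le1/M$.
\end{proof}

Since depth usually grows with the sample size, the penalty can reach the exponent of the rate. Fix $\alpha>0$, $C_0\ge1$ and a sufficiently large width $N_0$, and consider the approximation class (cf.\ \citep{gribonval})
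\[
\mc D_\alpha=\Big\{Q:\ \|Q\|_\infty\le Q_{\max},\ \min_{f\in\mc F(L,N_0)}\|Q-f\|_\infty\le C_0L^{-2\alpha}\text{ for all }L\ge1\Big\}.
\]
The parameter $\alpha$ plays the role of smoothness divided by dimension; compare \eqref{eq:approx} below.

\begin{theorem}[Geometric mixing changes the minimax exponent]\label{thm:exponent}
Fix $t_\tau$, let $M\ge C$, and put $\varrho=M^{-\alpha/(2\alpha+1)}$.
\begin{enumerate}
\item[\textup{(i)}] Let Assumption~\ref{ass} hold and let $\mc H\subseteq\mc D_\alpha$ be Bellman complete. Run DQN on the whole buffer over a minimal $\varrho$-cover $\mc C\subseteq\mc H$, with $\gamma^K\le1/M$. Then $\E\err(\pi_K)\lesssim\phi\,(\varrho+M^{-2\alpha/3})$. For independent or exponentially $\beta$-mixing transitions the bound is $\phi\varrho$.
\item[\textup{(ii)}] Let $\mu=\sigma$. The worst-case expected error of any algorithm over $r\in\mc D_\alpha^\circ$ is $\gtrsim\varrho+M^{-2\alpha/3}$ on the Bernoulli autoregression. It is $\gtrsim\varrho+(M\log^2M)^{-2\alpha/3}$ on any discrete linear system, and $\gtrsim\varrho$ for independent transitions of these systems.
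\end{enumerate}
\end{theorem}

Thus for $\alpha<1/4$ the minimax exponent drops from $\alpha/(2\alpha+1)$ to $2\alpha/3$ when independent transitions are replaced by a trajectory. The class, the dynamics and the marginal law are the same in the two experiments, and none of them depends on $M$.

We now return to the setting of \citep{halgryn}. Let $\mc G$ be their class of compositional functions with components of low Minkowski dimension \citep[Definition~4.1]{nagler}, with covering constants that are uniform over the class. Let $(d^*,s^*)$ be the dimension and smoothness of the component with the largest ratio of the two. We use only the approximation theorem \citep[Theorem~4.4]{nagler}: networks of width $O(N)$, depth $O(L+L\sqrt{\log L/\log N})$ and weights $N^{O(1)}$ approximate $\mc G$ uniformly within $O((NL)^{-2s^*/d^*})$. By positive homogeneity, reducing the weights to size $N$ costs a constant factor in depth. So if $N,L\ge C$ and all backups $\mc TQ(\cdot,a)$, $Q\in\mc F(L,N)$, lie in $\mc G$, then
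\begin{equation}\label{eq:approx}
\omega(\mc F(L,N))\lesssim\big(NL/\sqrt{\log L}\big)^{-2s^*/d^*}.
\end{equation}

\begin{theorem}[Worst-case error of DQN with smooth backups]\label{thm:smooth}
Let Assumption~\ref{ass} hold, let $\mc H=\mc F(L,N)$ with $N,L\ge C$, and let $\gamma^K\le1/M$. Suppose that $\mc TQ(\cdot,a)\in\mc G$ for all $Q\in\mc H$ and $a\in\mc A$, and put
\[
\mc E=(NL)^{-2s^*/d^*}+1\wedge\sqrt{\frac{N^2L^2}{n}+\frac{t_\tau N^2L^3}{M_*}} .
\]
Up to powers of $\log(MNL)$, the following hold for either sampler.
\begin{enumerate}
\item[\textup{(i)}] Every run satisfies $\E\err(\pi_K)\lesssim\phi\,\mc E$.
\item[\textup{(ii)}] Let $\mc G$ be a sufficiently large $s^*$-H\"older ball on $[0,1]^d$, so that $d^*=d$, and let $M\le N^{L/2}$. Then some instance with $C_\tau=2$ and $\phi\le3$ has a run with $\E\err(\pi_K)\gtrsim\mc E$.
\end{enumerate}
\end{theorem}

Fix $t_\tau$, let $M\asymp n$, and describe the shape of the network by $L=(NL)^{\rho+o(1)}$ with $\rho\in[0,1]$. Optimizing the size $NL$ in $\mc E$ gives the rate
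\[
n^{-\frac{s^*}{2s^*+(1+\rho/2)d^*}+o(1)} .
\]
Logarithmic depth ($\rho=0$) recovers the i.i.d.\ rate, and fixed width ($\rho=1$) replaces $d^*$ by $3d^*/2$. No shape requires the value $2d^*$ of \citep{halgryn}. On the other hand, tuning for independent data is unsafe. A network of fixed width would then have $L^2\approx n^{d^*/(2s^*+d^*)}$, and DQN need not even be consistent when $d^*>4s^*$.

The theorem also ranks the samplers. In \citep{halgryn}, sampling with replacement is set aside because repeated indices prevent the minibatch from mixing. Repetitions turn out to be harmless: sampler (U) attains the i.i.d.\ rate in $n$ at every depth once $M\ge t_\tau Ln$. Sampler (C) pays the full penalty however long the buffer is.

\section{Conclusion \& limitations}

Exponential $\tau$-mixing divides the sample size available to a ReLU network by $t_\tau L\log N$. The effective sample size therefore depends on the architecture as well as on the process. The hard examples use exact states and networks with exponentially large Lipschitz constants. Theorem~\ref{thm:upper} shows that such constants are the only source of the penalty, since a polynomial Lipschitz bound reduces it to a logarithm.

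We assume exact minimization and a fixed sampling law, and we do not track the dependence on $\gamma$. The lower bounds for a given architecture require $M\le N^{L/2}$. Those in Theorems~\ref{thm:lower} and~\ref{thm:exponent} hold for all algorithms and for actual trajectories. Theorem~\ref{thm:smooth}(ii) is weaker in two respects. It concerns the worst choice among empirical minimizers, and its buffer has $S_t'\ne S_{t+1}$, which both Assumption~\ref{ass} and the assumptions of \citep{halgryn} permit. We do not know whether gradient training selects such minimizers.

\appendix
\section{Proofs}\label{app}

Write $e_j=Q_j-\mc TQ_{j-1}$. For a set $I$ of indices, $\sigma_I$ is the empirical law of $(X_t)_{t\in I}$. The norms of $L^2(\sigma)$ and $L^2(\sigma_I)$ are $\|\cdot\|_\sigma$ and $\|\cdot\|_I$.

\subsection{Error propagation}

We need \citep[Theorem~6.1]{fan} with the maximum outside the expectation.

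\begin{lemma}\label{lem:prop}
$\displaystyle\E\err(\pi_K)\le\frac{2\gamma\phi}{(1-\gamma)^2}\max_{j\le K}\E\|e_j\|_\sigma+\frac{4\gamma^{K+1}}{(1-\gamma)^2}$.
\end{lemma}

\begin{proof}
For $g\ge0$ let $\Gamma g(x)=\gamma\int\max_ag(s',a)P(ds'\mid x)$. This operator is monotone and sublinear, and $\int\Gamma^mg\,d\mu\le\gamma^m\kappa(m)\|g\|_\sigma$ by Cauchy--Schwarz. The Bellman equations and the greediness of $\pi_K$ give
\[
|Q^*-Q_j|\le|e_j|+\Gamma|Q^*-Q_{j-1}|,\qquad Q^*-Q^{\pi_K}\le2\Gamma|Q^*-Q_K|+\Gamma(Q^*-Q^{\pi_K}).
\]
Iterating both inequalities yields
\[
\err(\pi_K)\le2\sum_{i\ge1}\sum_{j=0}^{K-1}\gamma^{i+j}\kappa(i+j)\|e_{K-j}\|_\sigma+4Q_{\max}\sum_{i\ge1}\gamma^{i+K}.
\]
Take expectations and note that at most $m$ pairs have $i+j=m$.
\end{proof}

\subsection{Regression under $\tau$-mixing and proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:mart}
Let $(U_t^j)_t$, $j\in[J]$, be finite sequences adapted to a common filtration, and let $\eta>0$ satisfy $\eta|U_t^j|\le1$. Write $\E_-$ for conditional expectation given the preceding $\sigma$-algebra. There is a random variable $\Delta\ge0$ with $\E\Delta\le\eta^{-1}\log(1+J)$ such that
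\[
\sum_tU_t^j\ge\sum_t\E_-\big[U_t^j-\eta(U_t^j)^2\big]-\Delta\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Let $D_j$ be the sum on the right minus the sum on the left. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, successive conditioning gives $\E e^{\eta D_j}\le1$. So $\Delta=\max_j(D_j)_+$ satisfies $\E e^{\eta\Delta}\le1+J$, and Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}[From the sample to the population]\label{lem:transfer}
Let $\mc U$ be a finite class of $\Lambda$-Lipschitz functions $\mc X\to[0,1]$. For every $I\subseteq[M]$ and integer $k\ge1$,
\[
\E\max_{u\in\mc U}\big(\sigma(u)-2\sigma_I(u)\big)_+\le\frac{4k\log(1+|\mc U|)}{|I|}+\big(\Lambda\tau(k)\wedge\beta(k)\big).
\]
\end{lemma}

\begin{proof}
Split $I$ into residue classes modulo $k$. Within a class, all observations before $X_t$ are $\mathscr F_{t-k}$-measurable. Applying Lemma~\ref{lem:mart} with $\eta=1/2$ to each class and summing gives
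\[
\sum_{t\in I}u(X_t)\ge\frac12\sum_{t\in I}\E[u(X_t)\mid\mathscr F_{t-k}]-\Delta,\qquad\E\Delta\le2k\log(1+|\mc U|).
\]
For all $u$ simultaneously, $\E[u(X_t)\mid\mathscr F_{t-k}]\ge\sigma(u)-\Lambda W_1(\mc L(X_t\mid\mathscr F_{t-k}),\sigma)$. The same holds with total variation in place of $\Lambda W_1$.
\end{proof}

\begin{lemma}[In-sample error]\label{lem:insample}
Let $\mc C\subseteq\mc H$ be a finite $\delta$-cover, $0\le\delta\le1$. Let $I=[M]$ under \textup{(U)}, and let $I$ be the $j$th minibatch under \textup{(C)}. Then
\[
\E\|e_j\|_I^2\lesssim\omega(\mc H)^2+\delta+\log(1+|\mc C|)/n .
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega(\mc H)$ and condition on $I$. For $Q\in\mc C$ fix $f_Q\in\mc H$ with $\|f_Q-\mc TQ\|_\infty\le\omega$. For $(f,Q)\in\mc C^2$ put $u=f-f_Q$ and
\[
U_t=(f(X_t)-Y_t^Q)^2-(f_Q(X_t)-Y_t^Q)^2 .
\]
Then $|U_t|\le4Q_{\max}|u(X_t)|$, so $\eta U_t^2\le u(X_t)^2/8$ for $\eta=1/(128Q_{\max}^2)$. By (B1),
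\[
\E[U_t\mid\mathscr F_{t-1},X_t]=\big(u^2+2u(f_Q-\mc TQ)\big)(X_t)\ge\tfrac12u(X_t)^2-2\omega^2 .
\]
By Lemma~\ref{lem:mart}, the average of $U_t$ over $I$ is at least $\frac38\|u\|_I^2-2\omega^2-\Delta/|I|$ for all pairs $(f,Q)$. Under (U), apply the lemma again to the independent draws $U_{I_i}$, conditionally on the buffer. For both samplers we obtain
\[
\frac1n\sum_{i=1}^nU_{I_i}\ge\frac14\|u\|_I^2-2\omega^2-\frac{\Delta'}n,\qquad\E\Delta'\lesssim\log(1+|\mc C|).
\]
Choose $(f,Q)$ within $\delta$ of $(Q_j,Q_{j-1})$. The left side is then at most $C\delta$, because $Q_j$ minimizes the loss and $f_Q\in\mc H$. Finally, $\|e_j-u\|_\infty\le\omega+2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\delta=1/M$, so that $\log(1+|\mc C|)\lesssim H$ by \eqref{eq:entropy}. The function $e_j$ is uniformly within $\omega(\mc H)+2\delta$ of some $u\in\mc C-\mc C$. Apply Lemma~\ref{lem:transfer} with lag $\lceil k\rceil$ to the $C\Lambda$-Lipschitz functions $u^2/(2Q_{\max})^2$. For each stated choice of $k$ the mixing term is $O(1/M)$. Hence
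\[
\E\|e_j\|_\sigma^2\lesssim\E\|e_j\|_I^2+\omega(\mc H)^2+kH/M_* .
\]
Lemmas~\ref{lem:insample} and~\ref{lem:prop} give \eqref{eq:upper}.
\end{proof}

\subsection{Lookup tables}

From now on $N\ge C$, and all networks have width and weights at most $N$. When composing networks, we pass intermediate values through a ReLU layer of their own, using two neurons for a signed value. In this way weights are never multiplied together.

Let $\psi(x)=2x\wedge(2-2x)$ be the tent map on $[0,1]$, and let $\psi^j$ be its $j$th iterate. For $j\le\frac14\log_2N$, the functions $\psi^j$ and $\min_{1\le i\le j}\psi^i$ have at most $j2^j\le\sqrt N$ affine pieces and slopes at most $N^{1/4}$. Each is therefore a network with one hidden layer of at most $\sqrt N$ neurons. Composing these blocks and keeping a running minimum shows that, for every $w$,
\begin{equation}\label{eq:tent}
\psi^w\text{ and }\min_{1\le j\le w}\psi^j\text{ are networks of width }O(\sqrt N)\text{ and depth }O(1+w/\log N).
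\end{equation}

For $h>0$, let $J_i=[(i-1)h,ih]$, and let $J_i^\circ$ be the concentric interval of length $7h/8$.

\begin{lemma}\label{lem:table}
Let $L\ge C$, let $m\le cN^2L^2\log N$ be a power of two, and let $N^{-L/2-1}\le mh\le1$. There are functions $\chi_i:[0,\infty)\to[0,1]$, supported in the interior of $J_i$ and equal to one on $J_i^\circ$, such that $g_\theta=\sum_{i\le m}\theta_i\chi_i$ is a network of depth at most $3L/4$ for every $\theta\in\{\pm1\}^m$.
\end{lemma}

\begin{proof}
We use the following result of \citep{ou}. For $W,D\ge C$, every $1$-Lipschitz function $[0,1]\to[-1,1]$ is uniformly within $C/(W^2D^2\log W)$ of a ReLU network of width $W$, depth $D$ and weights bounded by one.

Let $G(y)=\theta_i\dist(y,m^{-1}\mathbb Z)$ for $y\in[(i-1)/m,i/m]$. With $W=\lfloor N/2\rfloor$ and $D=\lfloor L/8\rfloor$ we obtain a network $\tilde G$ within $1/(64m)$ of $G$. Put
\[
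\chi(y)=1\wedge\big(32\dist(my,\mathbb Z)-1\big)_+,\qquad\text{where}\quad\dist(my,\mathbb Z)=\tfrac12\psi^{1+\log_2m}(y).
\]
On the $i$th interval, $\chi>0$ implies $64m\theta_i\tilde G\ge1$. Hence $(-\chi)\vee(\chi\wedge64m\tilde G)=\theta_i\chi$ on that whole interval. Substituting $y=1\wedge v/(mh)$ defines $g_\theta(v)$.

Multiplication by $1/(mh)$ takes at most $L/2+2$ layers. Computing $\chi$ and multiplying by $64m$ take $O(1+\log m/\log N)=O(\log L)$ layers, by \eqref{eq:tent}. The total is $5L/8+O(\log L)$.
\end{proof}

\subsection{Slow features}

The next lemma is the core of the lower bounds. A typical bin of the feature $\Psi$ has mass of order $wh$, yet the trajectory enters it at rate only $O(ph)$.

\begin{lemma}\label{lem:slow}
Let $m\ge8$, $w\ge1$ and $h=2^{-b}$, with $m,w,b$ integers and $wmh\le1/30$. For each system of Definition~\ref{def:systems} there is a network $\Psi:\mc S\to[0,\infty)$ such that
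\begin{align}
\lambda\big(\Psi\in J_1^\circ\cup\dots\cup J_m^\circ\big)&\ge wmh/8,\label{eq:mass}\\
\Pb\big(\Psi(S_t)\in J_i\text{ for some }t\in[T]\big)&\le100(w+pT)h\qquad(i\in[m],\ T\ge1).\label{eq:hit}
\end{align}
Its depth is $O(1+w/\log N)$ for the dyadic system and $O(wb^2)$ for a discrete linear system.
\end{lemma}

\begin{proof}[Proof for the dyadic system]
Take $\Psi=\min_{1\le j\le w}\psi^j$. Each $\psi^j(S_t)$ is uniform. A move $s\to s'$ has $\psi(s')\in\{s,1-s\}$, and so $\psi^{j+1}(s')=\psi^j(s)$ for $j\ge1$. Thus each move adds just one number, $\psi(s')$, to the window over which the minimum is taken. Given that a move occurs, this number is uniform. A union bound gives \eqref{eq:hit}.

Let $v=mh$ and $Z=\#\{j\in[w]:\psi^j(S_1)\le v\}$, so that $\E Z=wv$. The map $\psi^l$ sends each dyadic interval of length $2^{-l}$ affinely onto $[0,1]$, and at most $2^lv+1$ of these intervals meet $[0,v]$. Hence $\lambda(\psi^j\le v,\ \psi^{j+l}\le v)\le v^2+2^{-l}v$, which gives $\E Z^2\le3wv+w^2v^2\le4wv$. By Cauchy--Schwarz, $\lambda(\Psi\le v)\ge wv/4$. The set $[0,v]\setminus\bigcup_iJ_i^\circ$ has length $v/8$, so $\Psi$ falls in it with probability at most $wv/8$. This proves \eqref{eq:mass}.
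\end{proof}

\begin{proof}[Proof for a discrete linear system]
Let $S=\sum_{j\ge0}\mathbf B^j\zeta_j$, which has law $\lambda$, and let $\mc Z$ be the support of the noise.

\emph{Step 1: small balls.} There is $a>0$ such that every ball of radius $x$ has $\lambda$-mass at most $Cx^{a}$. To see this, choose $j_0$ with $\|\mathbf B^{j_0}\|\le1/3$, and distinct $z,z'\in\mc Z$, each of probability at least $p_0>0$. The vectors $v_i=\mathbf B^{ij_0}(z-z')$ satisfy $\|v_{i+1}\|\le\|v_i\|/3$ and, by invertibility, $\|v_i\|\ge e^{-C(i+1)}$. So the subset sums of $v_0,\dots,v_{l-1}$ are $e^{-Cl}/2$-separated.

Generate each $\zeta_{ij_0}$, $i<l$, as a mixture that makes a fair choice between $z$ and $z'$ with probability $2p_0$. Condition on everything except the outcomes of these fair choices. At most one combination of outcomes puts $S$ in a given ball of radius $e^{-Cl}/5$. That ball therefore has mass at most $(1-p_0)^l$, and the claim follows.

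\emph{Step 2: choice of a frequency.} Let $\mathfrak D$ consist of the identity matrix and the matrices $\mathbf B^i-\mathbf B^j$ with $0\le i<j<w$. We find $\xi\in\mathbb R^d$ with $\|\xi\|\le h^{-Cw}$ such that
\begin{align}
\tor{\xi^\top\mathbf B^jz}&\le h/w&&(0\le j<w,\ z\in\mc Z),\label{eq:bohr}\\
\Pb\big(\xi^\top\mathbf DS\bmod1\in J\big)&\le15|J|&&(\mathbf D\in\mathfrak D,\ J\text{ an arc with }|J|\ge h).\label{eq:spread}
\end{align}
Draw $\xi$ uniformly from $[-\Xi,\Xi]^d$. Partition the torus of dimension $w|\mc Z|$ into boxes of side $h/w$. The preimage in $[0,\Xi]^d$ of some box under $\xi\mapsto(\xi^\top\mathbf B^jz)_{j,z}$ has volume at least $\Xi^d(h/w)^{w|\mc Z|}$. Subtracting one of its points from this preimage gives a set on which \eqref{eq:bohr} holds. Since $w\le1/h$, property \eqref{eq:bohr} has probability at least $2^{-d}h^{2w|\mc Z|}$, whatever the value of $\Xi$.

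For $\mathbf D\in\mathfrak D$ we have $\|\mathbf D^{-1}\|\le e^{Cw}$, because $\|(\mathrm{Id}-\mathbf B^l)^{-1}\|\le\sum_{j\geq0}\|\mathbf B^j\|\le C$ for all $l\ge1$. Let $\tilde S$ be an independent copy of $S$. Integrating over $\xi$ first, and then splitting at $\|S-\tilde S\|=\Xi^{-1/2}$, we get for all integers $l\ge1$
\[
\E_\xi\big|\E_Se^{2\pi\mathrm il\xi^\top\mathbf DS}\big|^2\le\E\Big[1\wedge\frac{1}{\Xi\|\mathbf D(S-\tilde S)\|}\Big]\le C\Xi^{-a/2}+e^{Cw}\Xi^{-1/2}.
\]
By Markov's inequality, the probability that one of these Fourier coefficients, for $\mathbf D\in\mathfrak D$ and $1\le l<1/h$, exceeds $h$ in modulus is at most $w^2h^{-3}$ times the right side. For $\Xi=h^{-Cw}$ with $C$ large, this is less than $2^{-d}h^{2w|\mc Z|}$. So some $\xi$ satisfies \eqref{eq:bohr} and has all these coefficients bounded by $h$.

For this $\xi$, every translate of the Fej\'er kernel of order $1/h$ has mean at most $3$ at $\xi^\top\mathbf DS$. The kernel is nonnegative and at least $4/(\pi^2h)$ on $[-h/2,h/2]$. Hence arcs of length $h$ have probability at most $7.5h$, which gives \eqref{eq:spread}.

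\emph{Step 3: the feature.} Put $\varphi_j(s)=\xi^\top\mathbf B^js+y$ for $0\le j<w$. The recursion and \eqref{eq:bohr} give
\begin{equation}\label{eq:predict}
\tor{\varphi_j(S_t)-\varphi_0(S_{t+j})}\le h .
\end{equation}
To choose $y$, let $v=(m-4)h\ge mh/2$ and consider the events $\{\varphi_j(S)\bmod1\in[2h,2h+v]\}$. For $y$ uniform on $[0,1]$, each has probability $v$. By \eqref{eq:spread}, any two intersect with probability at most $30v^2$. By Bonferroni's inequality we can therefore fix $y$ so that their union has probability at least $wv-15w^2v^2\ge wmh/4$.

In Step 4 we construct a set $D$ with $\lambda(D)\le h$ and a network $\Psi\ge0$ such that, outside $D$,
\begin{equation}\label{eq:rounded}
\Psi=\min_{j<w}\tilde\varphi_j,\qquad\tilde\varphi_j\in\{\tfrac h2,\tfrac{3h}2,\dots,1-\tfrac h2\},\qquad\tor{\tilde\varphi_j-\varphi_j}\le2h .
\end{equation}
On the union above and outside $D$, the value of $\Psi$ is the center of one of $J_1,\dots,J_m$. Since $h\le wmh/8$, this proves \eqref{eq:mass}. If $\Psi(S_t)\in J_i$ and $S_t\notin D$, then \eqref{eq:predict} places $\varphi_0(S_{t+j})$ within $3h$ of the center of $J_i$, modulo one, for some $j<w$. By \eqref{eq:spread}, the probability in \eqref{eq:hit} is thus at most $90(T+w)h+Th$.

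\emph{Step 4: the network.} The coefficient vectors of the $\varphi_j$ have $\ell^1$ norm at most $2^{n_0}$, for an integer $n_0=O(wb)$. For $u\in[0,1)$ let $x=(s+u\mathbf 1)/2$. Let $x_1,\dots,x_{n_1}\in\{0,1\}$ list the first $n_0+b+2$ binary digits of all coordinates of $x$, and put $x_0=1$. Each $\varphi_j(s)$ is within $h/2$ of a fixed linear form in $x_0,\dots,x_{n_1}$.

Let $b'$ be the least integer with $(n_1+1)2^{-b'}\le h/2$, so that $b\le b'=O(b)$. Reduce the coefficients of these forms modulo one and round them down to multiples of $2^{-b'}$. This gives integers $0\le c_{ji}<2^{b'}$ such that
\[
Z_j:=\sum_{i=0}^{n_1}c_{ji}x_i<2^{2b'},\qquad\tor{2^{-b'}Z_j-\varphi_j(s)}\le h .
\]

Put $\eta=2^{-2b'-2}$. The operation
\[
\mathrm{digit}=1\wedge\frac{(z-\frac12+\eta)_+}{\eta},\qquad z\leftarrow2z-\mathrm{digit}
\]
has constant width, constant weights and depth $O(b)$. It removes and returns the leading binary digit of $z\in[0,1)$ unless $z\in(\frac12-\eta,\frac12)$. For uniform $u$ and fixed $s$, each of the $n_1$ exact remainders of $x$ has density at most $2$. So for some $u$, all digits $x_i$ are extracted correctly outside a set $D$ with $\lambda(D)\le2n_1\eta\le h$.

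As the digits appear, one neuron accumulates
\[
z=\sum_{j<w}Z_j2^{-(j+1)(2b'+1)},
\]
which is a linear form in the $x_i$ with coefficients in $[0,1]$. The binary expansion of $z$ lists $Z_0,\dots,Z_{w-1}$ in fields of length $2b'+1$, each beginning with a zero. Any $2b'+1$ consecutive digits therefore contain a zero, so no remainder lies in $(\frac12-\eta,\frac12)$. The same operation thus extracts all digits of $z$ exactly.

From the $j$th field keep the first $b$ digits of the fractional part of $2^{-b'}Z_j$, add $h/2$, and call the result $\tilde\varphi_j$. A running minimum and a final ReLU give \eqref{eq:rounded}. The width is $d+O(1)$. We extract $O(wb)$ digits in total, so the depth is $O(wb^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:hard}

For later use we carry out the construction for either sampler. The theorem needs only the whole buffer, where $n=M_*=M$.

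\emph{Rewards.} Let $m\asymp N^2L^2\log N$ be the largest power of two allowed in Lemma~\ref{lem:table}. Let $w=\lfloor cL\log N\rfloor$ in case (i) and $w=\lfloor cL/\log^2(MNL)\rfloor$ in case (ii). Let $h$ be the largest power of $1/2$ with
\[
800h\le\frac1{wm}\wedge\Big(\frac1{pM_*}\vee\frac1{nw}\Big).
\]
Then $\log(1/h)\lesssim\log(MNL)$, so for small $c$ the network $\Psi$ of Lemma~\ref{lem:slow} has depth at most $L/8$. Also $mh\ge(w^{-1}\wedge M^{-1})/1600\ge N^{-L/2-1}$, so Lemma~\ref{lem:table} applies. For $0<\epsilon\le1$ it follows that
\begin{equation}\label{eq:reward}
r_\theta(s,a)=-\epsilon\big(-af_\theta(s)\big)_+,\qquad f_\theta=g_\theta\circ\Psi,
\end{equation}
belongs to $\mc F(L,N)^\circ$. Let $E_i=\{\Psi\in J_i^\circ\}$, $E=\bigcup_{i\le m}E_i$ and $q_0=\lambda(E)$. By \eqref{eq:mass},
\begin{equation}\label{eq:q0}
q_0\gtrsim1\wedge\Big(\frac mn+\frac{wm}{pM_*}\Big).
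\end{equation}
The minibatch lies among $2M_*$ consecutive times. We can apply \eqref{eq:hit} to that window, or separately to each of the $n$ indices. Taking the better bound gives
\begin{equation}\label{eq:miss}
\Pb\big(\text{some minibatch state has }\Psi\in J_i\big)\le100(w+2pM_*)h\wedge200nwh\le\tfrac12 .
\end{equation}
In case (iii) take $w=1$ and $800h\le m^{-1}\wedge M^{-1}$ instead. The second bound in \eqref{eq:miss} uses only the marginal laws, so it still applies, and $q_0\gtrsim1\wedge m/M$. In all three cases $q_0\gtrsim q$.

\emph{Reference distribution.} Let $\nu$ have $\lambda$-density $1-\sqrt{q_0}+P\mathbf 1_E/\sqrt{q_0}$, and let $\mu=\nu\otimes\mathrm{Unif}$. Since $\|P\mathbf 1_E\|_{L^2(\lambda)}^2\le q_0$, this density has $L^2(\lambda)$ norm at most $2$. The same holds for every $\nu P^j$ by Jensen's inequality, because $P$ preserves $\lambda$. The choice of an action multiplies the norm by at most $\sqrt2$. Hence $\phi\le3$. Moreover,
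\begin{equation}\label{eq:nuP}
\nu P(E)\ge q_0^{-1/2}\|P\mathbf 1_E\|_{L^2(\lambda)}^2\gtrsim\sqrt{q_0}.
\end{equation}
For a discrete linear system, the last step holds because $P\mathbf 1_E$ has mean $q_0$ and its nonzero values are bounded below. For the dyadic system with $p\le\frac12$, use $P\mathbf 1_E\ge\frac12\mathbf 1_E$. For $p>\frac12$, the kernel dominates half the kernel of the Bernoulli autoregression, which is a discrete linear system.

\emph{Testing.} We have $Q^*=r_\theta$, and all mean rewards are nonpositive. Keeping only the loss from the first action chosen by a policy $\pi$ gives
\begin{equation}\label{eq:regret}
\err(\pi)\ge\gamma\epsilon\sum_{i\le m}\int_{E_i}\pi(-\theta_i\mid s)\,\nu P(ds).
\end{equation}
Flipping $\theta_i$ changes the buffer only if one of its states has $\Psi\in J_i$. By \eqref{eq:miss}, the two laws of the buffer are within $\frac12$ in total variation. As in Assouad's lemma, for uniformly random $\theta$ we then have $\E\,\hat\pi(-\theta_i\mid s)\ge\frac14$ for all $i$ and $s$. Therefore
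\begin{equation}\label{eq:assouad}
\max_\theta\E\err(\hat\pi)\ge\gamma\epsilon\,\nu P(E)/4 .
\end{equation}
Take $\epsilon=1$ and use \eqref{eq:nuP}. For $\mu=\sigma$, repeat the argument with $\nu=\lambda$, for which $\nu P(E)=q_0$.\qed

\subsection{Proof of Theorem~\ref{thm:exponent}}

\emph{Upper bounds.} By \eqref{eq:entropy}, $\mc D_\alpha$ has an $\epsilon$-cover by networks of depth $L_\epsilon\asymp\epsilon^{-1/(2\alpha)}$, with log-cardinality $O(L_\epsilon^2)$. Hence $\log|\mc C|\lesssim\varrho^{-1/\alpha}=M\varrho^2$. Completeness gives $\omega(\mc C)\le\varrho$ and $e_j\in\mc D_\alpha-\mc D_\alpha$. Lemma~\ref{lem:insample} with $\delta=0$ gives $\E\|e_j\|_{[M]}^2\lesssim\varrho^2$.

We pass to $\sigma$ one level set at a time. Let $\epsilon$ range over the numbers $2^{1-i}Q_{\max}\ge\varrho$, $i\ge1$. Take an $\epsilon/8$-cover of $\mc D_\alpha-\mc D_\alpha$ by differences $u$ of networks as above. Let $\chi$ be the continuous function that equals zero on $[0,5\epsilon/8]$, equals one on $[7\epsilon/8,\infty)$, and is affine in between. If $\|u-e_j\|_\infty\le\epsilon/8$, then
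\[
\mathbf 1\{|e_j|>\epsilon\}\le\chi(|u|)\le\mathbf 1\{|e_j|>\epsilon/2\}.
\]
The functions $\chi(|u|)$ are $e^{CL_\epsilon}$-Lipschitz. Lemma~\ref{lem:transfer} with $k\asymp L_\epsilon+\log M$ therefore gives
\[
\E\,\sigma(|e_j|>\epsilon)\le2\,\E\,\sigma_{[M]}(|e_j|>\epsilon/2)+1\wedge\frac{CL_\epsilon^2(L_\epsilon+\log M)}M .
\]
For $|x|\le2Q_{\max}$ we have $x^2\le4\varrho^2+4\sum_\epsilon\epsilon^2\mathbf 1\{|x|>\epsilon\}$ and $\sum_\epsilon\epsilon^2\mathbf 1\{|x|>\epsilon/2\}\le6x^2$. Multiplying by $\epsilon^2$ and summing yields
\[
\E\|e_j\|_\sigma^2\lesssim\varrho^2+\sum_\epsilon L_\epsilon^{-4\alpha}\Big(1\wedge\frac{L_\epsilon^3}M\Big)+\frac{\log M}M\sum_\epsilon L_\epsilon^{2-4\alpha}.
\]
The last term is $O((M^{-1}+\varrho^4)\log^2M)=O(\varrho^2)$. If $\alpha<3/4$, the terms of the first sum decay geometrically on both sides of $L_\epsilon=M^{1/3}$, so the sum is $O(M^{-4\alpha/3})$. Otherwise it is $O(M^{-1}\log M)=O(\varrho^2)$. Under independence or exponential $\beta$-mixing, $k\asymp\log M$ suffices and the first sum is absent. Lemma~\ref{lem:prop} now proves (i).

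\emph{Lower bounds.} The reward \eqref{eq:reward} with width $N_0$, depth $L$ and $\epsilon\le L^{-2\alpha}$ lies in $\mc D_\alpha^\circ$. Indeed, it is represented exactly at depths $L'\ge L$, and it is within $\epsilon$ of the zero network at smaller depths. Take $L=\lceil M^{1/3}\rceil$ for the Bernoulli autoregression and $L=\lceil(M\log^2M)^{1/3}\rceil$ for a general system. Then $q_0\gtrsim1$. Inequality \eqref{eq:assouad} with $\nu=\lambda$ and $\epsilon=L^{-2\alpha}$ gives the second terms in (ii).

For the term $\varrho$, take $L=\lceil M^{1/(4\alpha+2)}\rceil$, $m\asymp L^2$, $w=1$, $h=1/(32m)$ and $\epsilon=cL^{-2\alpha}$. Lemmas~\ref{lem:table} and~\ref{lem:slow} apply, and $q_0\gtrsim1$. Let the rewards be conditionally independent signs with mean $r_\theta$. By \eqref{eq:hit}, $\lambda(\Psi\in J_i)\le200h$. Flipping one $\theta_i$ thus gives Kullback--Leibler divergence $O(Mh\epsilon^2)=O(c^2)$, both for a trajectory and for independent transitions. For small $c$, Pinsker's inequality bounds the total variation by $\frac12$, and \eqref{eq:assouad} applies again.\qed

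\subsection{Proof of Theorem~\ref{thm:smooth}}

Part (i) follows from Theorem~\ref{thm:upper} and \eqref{eq:approx}, since the error is bounded and $\phi\ge1$. For part (ii) it suffices to give one instance for each of the two terms of $\mc E$.

\emph{Statistical term.} Use the dyadic construction of Section~\ref{sec:hard} in the first coordinate, with the other coordinates equal to zero. Keep the sequence $(X_t)$, but let the MDP draw every next state $S_t'$ independently from the law $\nu P$ of \eqref{eq:nuP}. Let the reward be $r(s,a)=(a-1)/2$. Assumption~\ref{ass} holds with $\phi\le3$. Every backup equals $r$ plus a constant, so it lies in $\mc G$.

Choose $Q_0=\dots=Q_{K-1}=r$. All targets then equal $r(X_t)$, so these iterates have zero loss. Set $\theta_i=-1$ if the last minibatch contains a state with $\Psi\in J_i$, and $\theta_i=1$ otherwise. The function
\[
Q_K(s,a)=r(s,a)-a\big(f_\theta(s)\big)_+
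\]
belongs to $\mc F(L,N)$ and equals $r$ on that minibatch, so it is also a minimizer. Its greedy policy takes the wrong action on every $E_i$ with $\theta_i=1$. By \eqref{eq:miss}, \eqref{eq:nuP} and \eqref{eq:q0},
\[
\E\err(\pi_K)\ge\frac\gamma2\,\nu P(E)\gtrsim1\wedge\sqrt{\frac{N^2L^2\log N}n+\frac{t_\tau N^2L^3\log^2N}{M_*}} .
\]

\emph{Approximation term.} Let all states and actions be independent and uniform, and let $\mu=\sigma$. Thresholded ReLU networks with $W$ parameters and $D$ layers have VC dimension $O(WD\log W)$ \citep{bartlett}. So the greedy policies of $\mc F(L,N)$ have VC dimension at most $v=\lceil CN^2L^2\log(NL)\rceil$.

Partition $[0,1]^d$ into $m\asymp v$ equal cubes, with $m$ large enough that $(em/v)^v\le e^{m/16}$ and $e^{-m/16}\le\frac12$. Let $E_i$ be the cube concentric with the $i$th one and of half its side. Let $f_\theta=\sum_i\theta_i\chi_i$, where the $\chi_i$ are rescaled copies of one smooth bump with values in $[0,1]$, supported inside the $i$th cube and equal to one on $E_i$. Define $r_\theta$ from this $f_\theta$ as in \eqref{eq:reward}, with $\epsilon=cm^{-s^*/d}$. Then $r_\theta(\cdot,a)=-\epsilon\sum_{i:\theta_i=-a}\chi_i$. Every backup is $r_\theta$ plus a constant, so it lies in $\mc G$.

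Pick one point in each $E_i$, all at the same offset from the centers. By Sauer's lemma, greedy policies realize at most $e^{m/16}$ sign patterns on these points. By Hoeffding's inequality, a uniformly random $\theta$ agrees with a given pattern in more than $3m/4$ places with probability at most $e^{-m/8}$. So with probability at least $\frac12$, every greedy policy errs at $m/4$ or more of the points.

Averaging over the offset yields a $\theta$ for which every greedy policy errs on a subset of $\bigcup_iE_i$ of volume at least $2^{-d}/8$. By \eqref{eq:regret}, every run then has error
\[
\err(\pi_K)\gtrsim\big(N^2L^2\log(NL)\big)^{-s^*/d}.
\]
This completes the proof.\qed

\end{document}
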